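# BCE vs. All Monotone Losses in the Speed of Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xiao and Shen (2025) observed that binary cross-entropy (BCE) reaches neural collapse (NC) sooner than cross-entropy (CE). We ask how much any further change of loss can gain. Both losses are *monotone*: they never push a negative decision score up or a positive one down. In the unconstrained features model with $K$ classes, we prove that this property alone makes NC slow. From one well-conditioned start, gradient descent with bounded relative steps needs $\Omega(K)$ steps for every class-symmetric monotone loss, whereas a square loss needs $O(1)$. A second argument gives $\Omega(K)$ on an open set of starts and covers exact alternating minimization. Close to NC, no analytic symmetric loss with nondegenerate curvature generically converges faster than a factor $1/2$ per step. BCE contracts only by $1-O(1/K)$ at fixed confidence. We construct a rescaled BCE that attains both the linear step count and the factor $1/2$.

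## 1. Introduction

A linear classifier $(W,b)$ turns the feature $h$ of a sample from class $k$ into decision scores $z=Wh-b\in\mathbb R^K$. The score $z_k$ is called positive and the others negative. With $\ell(x)=\log(1+e^x)$, the two standard losses are

$$
\mathcal L^{\rm ce}_k(z)=\log\sum_j e^{z_j-z_k},\qquad 
\mathcal L^{\rm bce}_k(z)=\ell(-z_k)+\sum_{j\ne k}\ell(z_j).
$$

Li, Xiao and Shen (2025) point out that CE sees only differences of scores, while BCE sees their absolute values. They argue that this helps BCE bring the scores to uniform levels, and their NC metrics do fall faster under BCE. One may hope that a better way of weighting the scores would gain much more.

Uniformity, however, also requires raising the negative scores that are too low, and neither loss does so directly. We call a loss **monotone** if $\mathcal L_k$ is non-increasing in $z_k$ and non-decreasing in every other score. Examples are CE, BCE, their weighted and margin variants, focal loss and the hinge losses. Square loss and label smoothing are not monotone.

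We study two questions. **Q1.** Can some monotone loss approach NC in a number of steps that does not grow with $K$? **Q2.** Close to NC, what is the best rate of any loss, and how far is BCE from it? Our contributions are the following.

1. Every symmetric monotone loss needs $\Omega(K)$ gradient steps from an explicit start, and $\Omega(\sqrt K)$ from a random Hadamard start. The loss may be nonconvex and may change at every step (Theorem 3.1).
2. The obstruction persists on open sets of starts and for a wide class of descent methods (Theorem 3.2).
3. A rescaled BCE matches the linear bound. A square loss shows that the bound fails without monotonicity (Theorem 3.3).
4. The best terminal rate is exactly $1/2$, and the same rescaled BCE attains it. Ordinary BCE is slower by a factor $\Omega(K)$ (Theorem 3.4).

## 2. Related works

### 2.1. BCE and its variants

The comparison of Li, Xiao and Shen was continued by Li et al. (2026), who study how a scale factor affects CE and BCE with normalized features. Weights and margins for BCE are used in face recognition (Wen et al., 2022). Different temperatures for positive and negative pairs are used in metric learning (Wang et al., 2019). Our rescaled BCE takes up the latter idea and determines how the temperatures must depend on $K$. Pu, Lian and Chen (2026) compare softmax-type losses through upper bounds on their smoothness.

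### 2.2. The speed of neural collapse

NC was discovered by Papyan, Han and Donoho (2020). Many losses share its geometry and have benign landscapes (Zhu et al., 2021; Zhou et al., 2022). Three works on its speed are closest to ours.

- Wang et al. (2022) derive linear convergence from an error bound.
- Guo et al. (2025) compare CE with label smoothing through the Hessians in the classifier and in the features separately.
- Garrod, Keating and Thrampoulidis (2025) prove that CE gradient flow converges from Hadamard initializations, and exhibit long plateaus near saddles. Theorem 3.1 borrows their initialization and their use of logarithmic singular values. Their method extends that of Saxe et al. (2014) for square loss.

These results treat particular losses. We know of no earlier lower bound for all monotone losses, and no earlier determination of the best rate over losses.

Our proofs also use classical ideas. Theorem 3.1 uses the sign pattern of the logarithm of an M-matrix. Theorem 3.2 combines the slow-motion energy argument of Bronsard and Kohn (1990) with the small gap between the simplex and orthoplex bounds of Rankin (1955). Lemma D.1 is a variant of the stable-manifold argument of Lee et al. (2016).

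## 3. Main results

Sections 3.2 and 3.3 answer Q1, and Section 3.4 answers Q2.

### 3.1. Preliminary

There are $K\ge4$ classes with $n\ge2$ samples each, and $N=nK$. The feature dimension is $d\ge K+1$. For $\theta=(W,H,b)$, with $W\in\mathbb R^{K\times d}$ and free features $H=[h_i^{(k)}]\in\mathbb R^{d\times N}$, let

$$
f(\theta)=\frac1N\sum_{k,i}\mathcal L_k\big(Wh_i^{(k)}-b\big)+\frac\lambda2\big(\|W\|_F^2+\|H\|_F^2\big)+\frac{\lambda_b}2\|b\|^2 .
$$

This is the objective of Li, Xiao and Shen with equal decay on $W$ and $H$, as in their experiments. Gradient descent (GD) is $\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t)$ with $\eta_t>0$. A loss is **symmetric** if relabelling the classes leaves it unchanged.

Put $J=\mathbf 1\mathbf 1^T$, $P=I-J/K$ and $\tau=K\sqrt n\,\lambda$. We use their metric for the distance of the centered classifier from a simplex equiangular tight frame (ETF):

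$$
\mathcal{NC}_2(W)=\bigg\|\frac{PWW^TP}{\|PWW^TP\|_F}-\frac{P}{\sqrt{K-1}}\bigg\|_F .
$$

We set it to $1$ if $PW=0$.

Suppose all features of class $k$ equal $h^{(k)}$. Let $V=\sqrt n\,[h^{(1)},\dots,h^{(K)}]$, and let $G\in\mathbb R^{K\times K}$ have columns $-\nabla\mathcal L_k(Wh^{(k)}-b)$. The scores without biases are $M=WV/\sqrt n$. GD keeps the features of each class equal, and reads

$$
W\leftarrow(1-\eta\lambda)W+\frac{\eta\, GV^T}{K\sqrt n},\quad 
V\leftarrow(1-\eta\lambda)V+\frac{\eta\, W^TG}{K\sqrt n},\quad 
b\leftarrow(1-\eta\lambda_b)b-\frac{\eta\, G\mathbf 1}{K}. \tag{1}
$$

A **collapsed point** is a critical point of this form with equal biases and $M=sP+mJ/K$, where $s>0$. Its positive scores share one value, and its negative scores share a value that is lower by $s$. We allow a common offset $m\neq0$, since the BCE scores tabulated by Li, Xiao and Shen show one.

### 3.2. Lower bounds for all monotone losses

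**The starts.** Index the classes by an abelian group of order $K$. A **spectral start** satisfies three conditions:

- $h_i^{(k)}=w_k/\sqrt n$, and the biases are equal;
- $w_j^Tw_k$ depends only on $j-k$;
- $X_0=W_0W_0^T$ is positive definite on $\mathbf 1^\perp$.

Within-class collapse and self-duality thus hold from the outset, and only the ETF is missing. We use two examples, both with an arbitrary scale $\alpha>0$.

For the **paired start**, $K$ is even and the group is $\mathbb Z_K$. Let $\Pi$ swap each $k$ with its partner $k+K/2$, and put $P_-=(I-\Pi)/2$ and $P_+=P-P_-$. Take
$$X_0=\alpha(4P_-+P_+).$$
The nonzero singular values of $W_0$ differ only by a factor of two.

For the **random Hadamard start**, $K$ is a power of two and the group is a power of $\mathbb Z_2$. The eigenvalue of $X_0$ on the character $\chi$ is $\alpha e^{\xi_\chi}$, with independent $\xi_\chi\sim N(0,1)$.

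**The steps.** We require

$$
\eta_t\Big(\lambda+\frac{\|G_t\|_2}{K\sqrt n}\Big)\le\frac12 . \tag{2}
$$

This bounds the relative change of $(W,V)$ in one step. It follows from the familiar condition $\eta_t\|\nabla^2f(\theta_t)\|_2\le1/2$ (see Section A).

**The potential.** Let $X$ be symmetric, have $\mathbf 1$ as an eigenvector, and be positive definite on $\mathbf 1^\perp$. Define $\Lambda(X)$ to vanish on $\mathbf 1$ and to equal, on $\mathbf 1^\perp$, the logarithm of $X|_{\mathbf 1^\perp}$ minus its mean eigenvalue. Then $\Lambda(WW^T)=0$ exactly when $PW$ is a simplex ETF.

**Theorem 3.1.** *Let $\lambda,\lambda_b\ge0$. Run GD from a spectral start with steps satisfying (2). At each step use any differentiable, symmetric, monotone loss. Then $X_t=W_tW_t^T$ satisfies*

$$
\Lambda(X_t)_{jk}\le\Lambda(X_0)_{jk}+\frac{2\log3}{K}\,t\qquad(j\ne k). \tag{3}
$$

*Consequently, simultaneously for all such losses and steps:*

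*(a) From the paired start, $\mathcal{NC}_2(W_t)\ge1/4$ for all $t\le(K-2)/7$.*

*(b) From the random Hadamard start, with probability tending to one as $K\to\infty$, the condition number of $X_t|_{\mathbf 1^\perp}$ exceeds $2$ for all $t\le\sqrt K/5$.*

**Proof.** See Section A. Each step multiplies $W$ by a matrix whose logarithm has nonpositive off-diagonal entries. Centering changes these entries by only $O(1/K)$. ∎

Spectral starts are highly symmetric. The next theorem needs neither symmetry nor gradients. Call $(\theta_t)$ a **descent sequence** if

$$
f(\theta_t)-f(\theta_{t+1})\ge\frac\lambda2\|W_{t+1}-W_t\|_F^2 . \tag{4}
$$

GD qualifies when $\eta_t\lambda\le1$ and each step lowers $f$ by at least $\frac{\eta_t}2\|\nabla f\|^2$. Any update of $(H,b)$ alone that does not raise $f$ also qualifies. For a convex loss, $f$ is $\lambda$-strongly convex in $W$. Hence (4) holds for exact minimization in $W$, and for exact line search in $W$ along any preconditioned direction.

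**Theorem 3.2.** *Let $\lambda>0$, let the loss be monotone, and suppose $f$ has a collapsed global minimizer. Let $U\in\mathbb R^{K\times(d-1)}$ have unit rows whose pairwise inner products are at most $\mu\in[0,1/2]$. Put*
$$\delta(U)=\bigg(1-\frac{\|PU\|_*^2}{(K-1)\|PU\|_F^2}\bigg)^{1/2},$$
*where $\|\cdot\|_*$ is the nuclear norm. There is a point $\hat\theta$, with centered classifier proportional to $[PU,0]$, such that every descent sequence started in a neighbourhood of $\hat\theta$ satisfies*

$$
\mathcal{NC}_2(W_t)\ge\delta(U)-4\sqrt{t\,(\mu+1/K)}\qquad(t\ge1).
$$

*In particular, reaching $\mathcal{NC}_2\le1/8$ takes $\Omega(K)$ steps when $UU^T=I-\frac35\Pi$. It takes $\Omega(\sqrt{K/\log K})$ steps, with probability tending to one, when the rows of $U$ are independent uniform unit vectors in $\mathbb R^K$.*

**Proof.** See Section B. Every score at $\hat\theta$ is at least as good as at the minimizer, and the norm is barely larger. Little energy is therefore available for motion. ∎

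CE and BCE satisfy the hypothesis when $\tau<1$ and $\lambda_b>0$ (Lemma B.2). With either loss, re-optimizing the classifier and the features exactly, in turn, can thus take $\Omega(K)$ rounds.

### 3.3. A rescaled BCE that meets the bound

From now on $\lambda>0$. Let $\sigma(x)=1/(1+e^{-x})$, and let $x_*\in(1/2,1)$ solve $x_*\sigma(x_*)=1/2$. Define

$$
\mathcal L^\sharp_k(z)=\frac{\tau(K-1)}{K\beta\,\sigma(-x_*)}\bigg[\ell(-\beta z_k)+\frac1{(K-1)^2}\sum_{j\ne k}\ell\big((K-1)\beta z_j\big)\bigg],\qquad\beta=\frac1{K\sqrt n}. \tag{5}
$$

This loss is analytic, convex, symmetric and monotone. At NC, the factors $K-1$ and $(K-1)^{-2}$ give each negative score the same curvature as the positive one. The small common factor $\beta$ keeps the biases from limiting the step size.

**Theorem 3.3.** *Let $K$ be even and larger than an absolute constant. Let $\lambda_b=\lambda$, $\eta=1/(20\lambda)$ and $0<\varepsilon<1/2$. For each loss below, GD from the paired start with zero biases and a suitable scale satisfies (2). It reaches $\mathcal{NC}_2\le\varepsilon$*

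*(a) in $O(K+\log(1/\varepsilon))$ steps with $\mathcal L^\sharp$;*

*(b) in $O(\log(1/\varepsilon))$ steps with the square loss $\frac\tau2\|z-2Pe_k\|^2$.*

*The implied constants are absolute.*

**Proof.** See Section C. ∎

For fixed $\varepsilon<1/4$, the best monotone loss therefore takes $\Theta(K)$ steps from the paired start, while a non-monotone loss takes $O(1)$.

### 3.4. The terminal phase

At a collapsed point, symmetry makes $\nabla^2\mathcal L_k$ act as a scalar $c$ on $\{v:v_k=0,\ \mathbf 1^Tv=0\}$. This is the curvature of the loss against unequal negative scores. If $\theta_t\to\theta^\star$, define the **terminal rate**
$$\rho=\limsup_{t\to\infty}\|\theta_t-\theta^\star\|^{1/t}.$$

**Theorem 3.4.** *Let the loss be real analytic and symmetric. For all but finitely many constant steps $\eta$, and for almost every $\theta_0$, the following hold whenever GD converges to a collapsed point with $c\ne0$.*

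*(a) $\rho\ge1/2$.*

*(b) Suppose $\mathcal L_k=w_+\ell(a_+-\beta_+z_k)+w_-\sum_{j\ne k}\ell(a_-+\beta_-z_j)$ with $w_\pm,\beta_\pm>0$. Let $p=\sigma(\beta_+z_k-a_+)$ be the confidence at the limit. Then*
$$\rho\ge1-\frac{4\beta_-}{(K-3)\,p\,\beta_+}.$$
*For ordinary BCE, $\beta_+=\beta_-=1$ and $p\ge1-\tau$.*

*The bound in (a) is attained:*

*(c) For $\mathcal L^\sharp$ with $\lambda_b=\lambda$ and $\eta=1/(2\lambda)$, there is a nonempty open set of starts from which GD converges to a collapsed global minimizer with $\rho\le1/2$.*

**Proof.** See Section D. The joint Hessian always has eigenvalues $\lambda$, $2\lambda q$ and $2\lambda(1+q)$, where $q=sc/\tau$. When they are positive, the largest is at least three times the smallest. ∎

**Weights, margins and temperatures.** At a given confidence, the bound in (b) does not depend on the weights or the margins. A rate bounded away from one requires $\beta_-/\beta_+=\Omega(K)$, which is the order used in (5).

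## 4. Numerical illustration

The table evaluates the proved bounds, with $\tau=0.05$ for BCE. It does not report training runs.

| | $K=100$ | $K=1000$ | $K=10000$ |
|---|---|---|---|
| Steps with $\mathcal{NC}_2\ge1/4$ from the paired start, any symmetric monotone loss | $\ge14$ | $\ge142$ | $\ge1428$ |
| Terminal steps per halving of the error, BCE | $\ge15$ | $\ge163$ | $\ge1645$ |
| Terminal steps per halving of the error, $\mathcal L^\sharp$ | $\le1$ | $\le1$ | $\le1$ |

## 5. Discussion

**Absolute and relative scores.** Our bounds leave room for the advantage of BCE over CE that Li, Xiao and Shen observed with 10 and 100 classes. Absolute scoring, suitably scaled, even removes $K$ from the terminal rate. It cannot remove $K$ from the approach to NC while the loss remains monotone.

**Random starts.** We do not know whether the two bounds of order about $\sqrt K$ are tight. Neither covers independent Gaussian entries in $W$ and $H$, for which a bound over all monotone losses remains open.

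**Other optimizers.** We do not analyze momentum, AdamW or very large steps. Large steps can change the complexity of multiclass logistic regression drastically (Musat and Boumal, 2026). We also make no claim about the test accuracy of $\mathcal L^\sharp$.

## 6. Conclusions

The worst-case time to NC grows at least linearly with the number of classes for a reason that CE and BCE share: both only push negative scores down. The rescaled BCE (5) meets this bound on the paired start, and it has the optimal terminal rate of one halving per step.

# Supplementary Material

## A. Proof of Theorem 3.1

**The dynamics.** Call a matrix *invariant* if its $(j,k)$ entry depends only on $j-k$. Invariant matrices commute with one another and have $\mathbf 1$ as an eigenvector.

Suppose $\theta_t$ has the form of a spectral start, so $V_t=W_t^T$. The score matrix is symmetric and invariant. It is therefore unchanged by the translations of the group and by $k\mapsto-k$. Since the loss is symmetric, the same holds for $G_t$. Thus $G_t$ is invariant, and $(G_t)_{jk}=(G_t)_{-j,-k}=(G_t)_{kj}$.

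By (1), the biases remain equal and

$$
W_{t+1}=V_{t+1}^T=R_tW_t,\qquad R_t=(1-\eta_t\lambda)I+\frac{\eta_tG_t}{K\sqrt n}. \tag{6}
$$

By (2), the spectrum of $R_t$ lies in $[1/2,3/2]$. By monotonicity, its off-diagonal entries are nonpositive. Hence $\theta_{t+1}$ again has the form of a spectral start, with $X_{t+1}=R_t^2X_t$. The two factors commute, so
$$\Lambda(X_{t+1})=\Lambda(X_t)+2\Lambda(R_t).$$
Lemma A.1 now gives (3).

**Part (a).** The trajectory is unchanged by every permutation that preserves the pairing. Hence $X_t$ is a positive multiple of $P_-+e^{-D_t}P_+$, with $D_0=\log4$. Then
$$\Lambda(X_t)=D_t\Big(P_--\frac{K}{2(K-1)}P\Big),$$
and its entry at a pair of partners is $-D_t(K-2)/(2(K-1))$. By (3),
$$D_t\ge\log4-\frac{4t\log3}{K-2}\ge\log2\qquad\text{for }t\le\frac{K-2}7 .$$
The distance between two unit vectors is at least the sine of their angle. Lemma A.2 therefore gives $\mathcal{NC}_2(W_t)\ge1/4$.

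**Part (b).** The variables $\gamma_j=K^{-1/2}\sum_\chi\xi_\chi\chi(j)$ are independent standard Gaussians. Let $\xi_1$ belong to the trivial character, and let $\bar\xi$ be the mean of the other $\xi_\chi$. For $j\ne0$,
$$\sqrt K\,\Lambda(X_0)_{0j}=\gamma_j+(\bar\xi-\xi_1)/\sqrt K .$$
Note that $\frac25\log3<0.44$. With probability tending to one, (3) thus gives $\sqrt K\Lambda(X_t)_{0j}\le\gamma_j+1/2$ for all $j\neq0$ and $t\le\sqrt K/5$. By invariance,
$$\frac{\|\Lambda(X_t)\|_F^2}{K}=\sum_j\Lambda(X_t)_{0j}^2\ge\frac1K\sum_{j\ne0}\big(-\gamma_j-\tfrac12\big)_+^2 .$$
The right side converges in probability to $\mathbb E(\gamma-\frac12)_+^2=0.209\ldots$, where $\gamma\sim N(0,1)$. The logarithms of the eigenvalues of $X_t|_{\mathbf 1^\perp}$ therefore have variance above $1/5$. A variance is at most a quarter of the squared range, so their range exceeds $2/\sqrt5>\log2$. ∎

**Lemma A.1.** *Let $R$ be symmetric, with eigenvector $\mathbf 1$, spectrum in $[1/2,3/2]$ and nonpositive off-diagonal entries. Then $\Lambda(R)_{jk}\le(\log3)/K$ for $j\ne k$.*

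**Proof.** The matrix $Q=I-\frac23R$ is entrywise nonnegative, and $\|Q\|_2\le2/3$. Hence
$$\log R=\log(3/2)\,I-\sum_{i\ge1}Q^i/i$$
has nonpositive off-diagonal entries. Let $l_0$ be its eigenvalue on $\mathbf 1$, and $\bar l$ the mean of its other eigenvalues. Then $\Lambda(R)=\log R-l_0J/K-\bar lP$. The off-diagonal entries of this matrix are at most $(\bar l-l_0)/K\le(\log3)/K$. ∎

**Lemma A.2.** *Let a vector have $K/2$ entries equal to $1$ and $K/2-1$ entries equal to $r\in[0,1/2]$. The sine of its angle with the all-ones vector exceeds $1/4$.*

**Proof.** With $u=K/2\ge2$, the squared sine is
$$\frac{u(u-1)(1-r)^2}{(2u-1)\big(u+(u-1)r^2\big)}\ge\frac13\cdot\frac{(1-r)^2}{1+r^2}\ge\frac1{15}.\qquad∎$$

**The step condition.** Suppose the loss is twice differentiable. Take a unit vector $v$ with $W_tv=0$, and unit vectors $u,u'$ with $u^TG_tu'=\|G_t\|_2$. The direction $(\dot W,\dot V)=(uv^T,-vu'^T)$ changes no score to first order. Its Rayleigh quotient for $\nabla^2f$ is $\lambda+\|G_t\|_2/(K\sqrt n)$. So $\eta_t\|\nabla^2f(\theta_t)\|_2\le1/2$ implies (2).

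## B. Proof of Theorem 3.2

Let the minimizer $\theta^\star$ have scores $M=sP+mJ/K$. Then

$$
\|W^\star\|_F^2+\|H^\star\|_F^2\ge2\|W^\star H^\star\|_*=2\sqrt n\big((K-1)s+|m|\big). \tag{7}
$$

**The start.** Append a zero column to $U$, so that $Ue_d=0$. Put $s'=s/(1-\mu)$ and $m'=m-s-K\mu s'$. Define $\hat\theta$ by $\hat b=b^\star$ and

$$
\hat W=n^{1/4}\Big(\sqrt{s'}\,U+\sqrt{|m'|/K}\;\mathbf 1e_d^T\Big),\qquad
\hat V^T=n^{1/4}\Big(\sqrt{s'}\,U+\operatorname{sgn}(m')\sqrt{|m'|/K}\;\mathbf 1e_d^T\Big).
$$

Its score matrix is $s'UU^T+m'J/K$. The positive scores equal $s+(m-s)/K$, as at $\theta^\star$. The negative scores are at most $s'\mu+m'/K=(m-s)/K$, their value at $\theta^\star$. By monotonicity, the loss term at $\hat\theta$ is at most that at $\theta^\star$.

Moreover, $\|\hat W\|_F^2+\|\hat H\|_F^2=2\sqrt n(Ks'+|m'|)$. Put $a^2=\sqrt n\,s'$. Using (7), $s'-s=\mu s'$ and $|m'|\le|m|+s+K\mu s'$, we get

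$$
f(\hat\theta)-\min f\le2\lambda\sqrt n\,(s+K\mu s')\le2\lambda a^2(1+K\mu). \tag{8}
$$

**The motion.** By Cauchy–Schwarz and (4),
$$\|W_t-W_0\|_F^2\le t\sum_{i<t}\|W_{i+1}-W_i\|_F^2\le\frac{2t}\lambda\big(f(\theta_0)-\min f\big).$$
We have $P\hat W=aPU$ and
$$\|PU\|_F^2=K-\|U^T\mathbf 1\|^2/K\ge(K-1)(1-\mu)\ge3K/8 .$$
For $\theta_0=\hat\theta$, inequality (8) therefore gives

$$
\frac{\|PW_t-aPU\|_F}{\|aPU\|_F}\le\sqrt{32/3}\,\sqrt{t(\mu+1/K)} .
$$

Since $\sqrt{32/3}<4$ and $f$ is continuous, the same bound holds with the constant $4$ for all $\theta_0$ near $\hat\theta$, uniformly in $t\ge1$.

**The metric.** If $PW_t=0$ there is nothing to prove. Otherwise we use the sine of the angle between lines in matrix space. It satisfies the triangle inequality, and $\sin\angle(A,B)\le\|A-B\|_F/\|B\|_F$.

Let $E$ be the ETF given by Lemma B.1 for $W_t$. We have $|\langle PU,E\rangle|\le\|PU\|_*\|E\|_2$ and $\|E\|_F=\sqrt{K-1}\,\|E\|_2$. Hence
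$$\delta(U)\le\sin\angle(PU,E)\le\sin\angle(PU,PW_t)+\sin\angle(PW_t,E)\le4\sqrt{t(\mu+1/K)}+\mathcal{NC}_2(W_t).$$

**The examples.** If $UU^T=I-\frac35\Pi$, then $\mu=0$ and $PUU^TP=\frac25(4P_-+P_+)$. Lemma A.2, applied to the singular values of $PU$, gives $\delta(U)>1/4$.

For random rows, the cap bound $\Pr(u_j^Tu_k>x)\le e^{-Kx^2/2}$ and a union bound allow $\mu=3\sqrt{\log K/K}$. The singular values of a $K\times K$ matrix with independent $N(0,1/K)$ entries have limiting density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$ (Marchenko and Pastur, 1967). Normalizing the rows and multiplying by $P$ changes that matrix by $O(1)$ in Frobenius norm, in probability. Hence $\|PU\|_*/K\to8/(3\pi)$ and $\|PU\|_F^2/K\to1$. Thus $\delta(U)\to(1-64/(9\pi^2))^{1/2}>1/2$. ∎

**Lemma B.1.** *If $PW\ne0$, there is $E$ with $EE^T$ a positive multiple of $P$ and $\|PW-E\|_F\le\mathcal{NC}_2(W)\|E\|_F$.*

**Proof.** Write $PW=\sum_{i=1}^{K-1}\sqrt{x_i}\,u_iv_i^T$, with orthonormal $u_i\perp\mathbf 1$ and orthonormal $v_i$. Let $\bar x$ be the root mean square of the $x_i$, and put $E=\sqrt{\bar x}\sum_i u_iv_i^T$. Then
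$$\sum_i\big(\sqrt{x_i}-\sqrt{\bar x}\big)^2\le\frac1{\bar x}\sum_i(x_i-\bar x)^2=(K-1)\,\bar x\,\mathcal{NC}_2(W)^2.\qquad∎$$

**Lemma B.2.** *Let the loss be convex, differentiable, nonnegative and symmetric, and let $\lambda,\lambda_b>0$. Then $\min f$ equals the minimum of the convex function*
$$F(M,b)=\frac1K\sum_k\mathcal L_k(Me_k-b)+\frac\tau K\|M\|_*+\frac{\lambda_b}2\|b\|^2 .$$
*For CE and BCE with $\tau<1$, the function $f$ has a collapsed global minimizer.*

**Proof.** Replacing features by their class means does not raise $f$. Also $\|W\|_F^2+\|V\|_F^2\ge2\sqrt n\|M\|_*$, with equality for a balanced singular value factorization of $M$. This proves the first claim.

The function $F$ is coercive. Averaging a minimizer over class permutations gives one with equal biases and $M=sP+mJ/K$. Optimality gives $G\in\tau\,\partial\|M\|_*$, so $\|G\|_2\le\tau$.

For CE and BCE, the eigenvalue of $G$ on $\mathbf 1^\perp$ is $1-p_++p_-$, where $p_+$ and $p_-$ are the predicted probabilities of the true class and of each other class. Thus $\tau<1$ forces $p_+>p_-$, that is, $s>0$. ∎

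## C. Proof of Theorem 3.3

Put $\phi(x)=\sigma(-x)/\sigma(-x_*)$ and $\omega=\beta(K-1)/K$. Since $\sigma(-x_*)>1/4$, we have $0<\phi<4$ and $-1<\phi'<0$. Also $\phi(x_*)=1$ and $\omega\tau<\lambda$. From (5),

$$
-\partial_k\mathcal L_k^\sharp=\frac{\tau(K-1)}K\,\phi(\beta z_k),\qquad
\partial_j\mathcal L^\sharp_k=\frac\tau K\,\phi(-K\omega z_j)\quad(j\ne k). \tag{9}
$$

**Part (a).** As in Section A, the iterates satisfy $V=W^T$, $\omega M=xP_-+yP_+$ and $K\omega b=B\mathbf 1$ for scalars $x,y,B$. Choose the scale so that initially $(x,y,B)=(4,1,0)$.

At the positive score, the partner's score and the other scores, the values of $\phi$ in (9) are respectively

$$
\phi_0=\phi\Big(\frac{Kx/2+(K/2-1)y-B}{K-1}\Big),\quad
\phi_1=\phi\Big(y+B+\frac{K(x-y)}2\Big),\quad
\phi_2=\phi(y+B).
$$

Thus $G=\frac\tau K\big[(K-1)\phi_0I-\phi_1\Pi-\phi_2(J-I-\Pi)\big]$. Its eigenvalue $g$ on $\mathbf 1$ satisfies $|g|\le4\tau$, and $\|G\|_2\le5\tau$. So (2) holds.

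By (1) and (6), one step maps $(x,y,B)$ to $\big(r_x^2x,\ r_y^2y,\ \frac{19}{20}B-\omega\eta g\big)$, where

$$
r_x=\frac{19}{20}+\frac{(K-1)\phi_0+\phi_1}{20K},\qquad r_y=r_x+\frac{\phi_2-\phi_1}{10K}.
$$

Let $D=\log(x/y)$. We show that the conditions
$$|B|\le4,\qquad 1/10\le y\le3/2,\qquad0\le D\le\log4$$
are preserved. They imply $19/20\le r_x\le r_y\le6/5$.

*The bias.* We have $|\omega\eta g|\le4/20$, so $|B|\le4$ is preserved.

*The scale.* We have $r_y=1+(\phi_0-1)/20+O(1/K)$, and the argument of $\phi_0$ lies within $O(1/K)$ of $[y,x]$. Let $K$ be large. If $y\ge1>x_*$, then $r_y<1$. If $y<1$, the new $y$ is at most $(6/5)^2<3/2$. If $y\le1/8$, then $x\le1/2<x_*$, and so $r_y>1$. If $y>1/8$, the new $y$ is at least $(19/20)^2/8>1/10$.

*The ratio.* The point $y+B$ stays in a fixed compact set, and $-1<\phi'<0$. So, for an absolute constant $c_1>0$,
$$c_1\min\{1/K,\ x-y\}\le r_y-r_x\le(x-y)/20 .$$
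Also $D/10\le yD\le x-y\le xD\le6D$. The new value $D'=D-2\log(r_y/r_x)$ therefore satisfies
$$\tfrac7{19}D\le D'\le D-c_2\min\{1/K,\ D\}$$
for an absolute constant $c_2>0$.

This closes the induction. It also shows that $D\le1/K$ after $O(K)$ steps, and that $D$ then decays geometrically. Finally, $\mathcal{NC}_2\le2(1-y/x)\le2D$.

**Part (b).** Start from $M=P_-+yP_+$ with $y=1/4$. Here $G=\tau(2P-M)$, so the biases stay zero and (2) holds. By (6), the eigenvalue on $P_-$ stays equal to $1$, and
$$y\leftarrow y\big(1+(1-y)/20\big)^2 .$$
This map is increasing on $[1/4,1]$ and fixes $1$. On that interval it multiplies $1-y$ by at most $1-y/10\le39/40$. Finally, $\mathcal{NC}_2\le2(1-y)$. ∎

## D. Proof of Theorem 3.4

For a critical point $\theta^\star$, let $r(\theta^\star)$ be the maximum of $|1-\eta\kappa|$ over the nonzero eigenvalues $\kappa$ of $\nabla^2f(\theta^\star)$. Exclude the finitely many $\eta$ for which $I-\eta\nabla^2f(0)$ is singular. By Lemma D.1, $\rho\ge\min\{1,r\}$ for almost every start. For (a) and (b) we may therefore assume $r\le1$, so that every Hessian eigenvalue lies in $[0,2/\eta]$. We use the notation of Lemma D.2.

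**Part (a).** Since $c\ne0$ and $2\lambda q$ is an eigenvalue, $q>0$. Then
$$2=2(1-\eta\lambda)+(1-2\eta\lambda q)-\big(1-2\eta\lambda(1+q)\big)\le4r .$$

**Part (b).** The eigenvalue $\lambda(1-\gamma/\tau)$ is nonnegative, which means $(K-2)g_-\le2g_+$. The Hessian of the loss is diagonal. Its entry at the positive score is $c_+=\beta_+p\,g_+$, and its other entries equal $c\le\beta_-g_-$.

By the Rayleigh quotient in Lemma D.2, the largest eigenvalue $\kappa_{\max}$ satisfies
$$\frac{\kappa_{\max}}{2\lambda q}\ge\frac{(K-1)c_+}{Kc}\ge\frac{(K-1)(K-2)\,p\beta_+}{2K\beta_-}\ge\frac{(K-3)\,p\beta_+}{2\beta_-}.$$
Since $\eta\kappa_{\max}\le2$ and $r\ge1-2\eta\lambda q$, the bound follows. For ordinary BCE, $1-p=g_+\le\tau$.

**Part (c).** Take $b=0$ and $V=W^T$ with $WW^T=\sqrt n\,sP$, where $s=x_*/\omega$. By (9), $G=\tau P$ and $\nabla^2\mathcal L^\sharp_k=cI$, with $c=\tau\omega\sigma(x_*)<\lambda$. Hence $q=x_*\sigma(x_*)=1/2$. Since $P\in\partial\|sP\|_*$ and $G\mathbf 1=0$, this point is a global minimizer by Lemma B.2.

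We compute the whole spectrum of $\nabla^2f/\lambda$. Feature perturbations with zero class means decouple from all other directions. They have eigenvalue $1+q=3/2$ in the row space of $W$, and $1$ orthogonal to it.

For the remaining directions, identify that row space with $\mathbf 1^\perp\subset\mathbb R^K$, so that $W=V^T=(\sqrt n\,s)^{1/2}P$. Split the perturbation of $W$ into $A=AP$ in this space and $A'$ outside it. Split that of $V$ likewise into $B=PB$ and $B'$. The quadratic form of $\nabla^2f/\lambda$ is

$$
\|\dot\theta\|^2-2\operatorname{tr}\big(P(AB+A'B')\big)+\Big\|\frac{A+B}{\sqrt2}-\sqrt{\frac c{K\lambda}}\;\dot b\,\mathbf 1^T\Big\|_F^2 .
$$

Put $A_0=PAP$ and $B_0=PBP$. These two matrices contribute $\|A_0-B_0^T\|_F^2+\frac12\|A_0+B_0\|_F^2$. The form splits into the following orthogonal blocks.

| Block | Eigenvalues |
|---|---|
| symmetric parts of $A_0,B_0$ | $1,\ 2$ |
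| antisymmetric parts of $A_0,B_0$ | $0,\ 3$ |
| $PA',\ B'P$ | $0,\ 2$ |
| $JA',\ B'J$ | $1$ |
| $JA$ | $3/2$ |
| $BJ,\ P\dot b$ | $1,\ 3/2+c/\lambda$ |
| $J\dot b$ | $1+c/\lambda$ |

The null directions are exactly $(W\Omega,-\Omega V,0)$ with $\Omega$ antisymmetric. They form the tangent space of the compact manifold $\mathcal O=\{(WQ,Q^TH,0):Q\in O(d)\}$, which consists of minimizers. All other eigenvalues lie in $[1,3]$. With $\eta=1/(2\lambda)$, the derivative of the GD map therefore has norm at most $1/2$ on each normal space of $\mathcal O$.

Let $\Delta_t=\operatorname{dist}(\theta_t,\mathcal O)$. Taylor expansion at a nearest point of $\mathcal O$ gives $\Delta_{t+1}\le\Delta_t/2+O(\Delta_t^2)$ and $\|\theta_{t+1}-\theta_t\|=O(\Delta_t)$. For small $\Delta_0$, the iterates thus converge to a point of $\mathcal O$ with $\rho\le1/2$. ∎

**Lemma D.1.** *Let $f$ be real analytic, and suppose $\det(I-\eta\nabla^2f)$ is not identically zero. For almost every $\theta_0$, if $\theta_t\to\theta^\star$, then $\rho\ge\min\{1,r(\theta^\star)\}$.*

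**Proof.** Let $\Phi=\mathrm{id}-\eta\nabla f$. By analyticity, $\Phi$ is a local diffeomorphism outside a null set. Hence preimages of null sets are null.

Fix a rational $\varrho\in(0,1)$ and a critical point $\theta^\circ$ with $r=r(\theta^\circ)>\varrho$. Let $v$ be a unit eigenvector of $A=D\Phi(\theta^\circ)$ whose eigenvalue $\nu\ne1$ has $|\nu|=r$. For $\delta>0$, let $\mathcal B$ be the compact set of starts whose trajectories have a limit $\theta_\infty$ with
$$\|\theta_\infty-\theta^\circ\|\le\delta,\qquad\|\theta_t-\theta_\infty\|\le\delta\varrho^t\quad\text{for all }t .$$
We claim that, for small $\delta$, each line parallel to $v$ meets $\mathcal B$ at most once.

Suppose not. Let $u_t$ be the difference of two trajectories from $\mathcal B$, with $u_0$ a nonzero multiple of $v$. Then $u_{t+1}=A_tu_t$, where the symmetric matrix $A_t$ is the average of $D\Phi$ over the segment joining the iterates. For a constant $C$ independent of $\delta$,
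$$\|A_t-A_\infty\|\le C\delta\varrho^t,\qquad\|A_\infty-A\|\le C\delta,\qquad\|u_t\|\le(\max\{1,r\}+2C\delta)^t\|u_0\| .$$

Let $\mathcal P$ be the spectral projection of $A_\infty$ for the eigenvalues within $C\delta$ of $\nu$. For small $\delta$, we have $\|\mathcal Pu_0\|\ge\|u_0\|/2$, and $1$ is not among these eigenvalues. Since $A_\infty u_\infty=u_\infty$, we get $\mathcal Pu_\infty=0$. Therefore $\|\mathcal Pu_t\|\le2\delta\varrho^t$.

Let $S$ be the inverse of $A_\infty$ on the range of $\mathcal P$, so $\|S\|\le1/(r-C\delta)$. Solving the recursion backwards gives
$$\mathcal Pu_0=S^t\mathcal Pu_t-\sum_{i<t}S^{i+1}\mathcal P(A_i-A_\infty)u_i .$$
We have $\varrho\max\{1,r\}<r$. So for small $\delta$ the first term tends to zero, and the sum is $O(\delta)\|u_0\|$. This contradiction proves the claim. By Fubini's theorem, $\mathcal B$ is null.

For each $\varrho$, countably many of the open balls of radius $\delta$ around such points $\theta^\circ$ cover the critical points with $r>\varrho$. A trajectory with $\rho<\varrho<\min\{1,r(\theta^\star)\}$ eventually enters one of the corresponding sets $\mathcal B$. The exceptional starts therefore lie in a countable union of null sets. ∎

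**Lemma D.2.** *At a collapsed point of a twice differentiable symmetric loss, write $G=g_+I-g_-(J-I)$. Put $\gamma=(K-1)g_--g_+$, $q=sc/\tau$ and $C_k=\nabla^2\mathcal L_k$. Then $g_++g_-=\tau$, and*
$$\lambda,\qquad2\lambda q,\qquad2\lambda(1+q),\qquad\lambda(1-\gamma/\tau)$$
*are eigenvalues of $\nabla^2f$. Moreover, $\nabla^2f$ has a Rayleigh quotient equal to*
$$\frac{2\lambda s}\tau\cdot\frac K{K-1}\,(Pe_k)^TC_k(Pe_k).$$

**Proof.** By (1), criticality gives $\tau W=GV^T$ and $\tau V=W^TG$. Put $g=g_++g_-$. Then $\tau PW=gPV^T$ and $\tau PV^T=gPW$. Since $PWVP=\sqrt n\,sP$ with $s>0$, it follows that $g=\tau$ and $PW=PV^T$.

Choose $v\ne0$ with $Wv=0$. Then also $V^Tv=0$. Adding $v$ to one feature and $-v$ to another of the same class is an eigenvector with eigenvalue $\lambda$.

For a direction $(\dot W,\dot V,0)$, put $\dot M=(\dot WV+W\dot V)/\sqrt n$ and $\dot Ge_k=-C_k\dot Me_k$. Differentiating (1), the Hessian maps this direction to

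$$
\Big(\lambda\dot W-\frac\lambda\tau(\dot GV^T+G\dot V^T),\quad\lambda\dot V-\frac\lambda\tau(W^T\dot G+\dot W^TG),\quad\frac{\dot G\mathbf 1}K\Big). \tag{10}
$$

For $(\mathbf 1v^T,-v\mathbf 1^T,0)$ we have $\dot M=0$ and $G\mathbf 1=-\gamma\mathbf 1$. So (10) gives the eigenvalue $\lambda(1-\gamma/\tau)$.

Next, let $E$ have zero diagonal and zero row and column sums, and take the direction $(EW,VE,0)$. Then $\dot M=2sE$ and $\dot G=-2scE$. By (10), the image is $(E'W,VE',0)$ with
$$E'=\lambda\big((1+2q)E-E^T\big).$$
Let $E_0=(e_1-e_2)(e_3-e_4)^T$. The choices $E=E_0+E_0^T$ and $E=E_0-E_0^T$ give the eigenvalues $2\lambda q$ and $2\lambda(1+q)$.

Finally, the direction $(PW,VP,0)$ has squared norm $2(K-1)\sqrt n\,s$, and $\dot M=2sP$. The terms of (10) without $\dot G$ cancel. The quadratic form therefore equals
$$-\frac1K\langle\dot G,\dot M\rangle=4s^2(Pe_k)^TC_k(Pe_k).$$
Dividing by the squared norm gives the stated quotient. ∎
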